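# A SHORT PROOF OF WEAK CONVERGENCE FOR SMOOTHED PERIODOGRAMS NEAR A SPECTRAL PEAK

Claude

*Autonomous unpublished manuscript*

Müller and Prewitt (1992) based adaptive estimation of a spectral peak on a functional limit theorem for the kernel-smoothed periodogram, indexed by the bandwidth and by the deviation from the peak. We give a short proof of this theorem under their assumptions: weighted summability of the cumulants of all orders, a smooth spectral density, and a compactly supported kernel with Lipschitz derivative. Tightness follows from a variance bound and the Cauchy–Schwarz inequality, and asymptotic normality from one cumulant bound that involves neither kernel nor bandwidth. For a peak in $(0,\pi)$ the limit is the one they state. For a peak at $\pi$ their covariance lacks a term, which we supply.

*AMS subject classifications.* Primary 62M15; secondary 60F17, 62G20.

*Key words and phrases.* Bandwidth process, cumulants, kernel estimators, peak frequency, periodogram, tightness.

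## 1. Introduction.

The dominant frequency of a stationary time series is often estimated by maximizing a smoothed periodogram. When the bandwidth is chosen from the data, a limit theorem for one deterministic bandwidth sequence does not describe the estimator, and bandwidth and frequency have to be varied together. Müller and Prewitt (1992), henceforth MP, proved that the resulting two-parameter process, rescaled around the peak, converges weakly to a family of random parabolas. This is their Theorem 2.1, on which their results on bandwidth choice rest. Related processes were studied by Eddy (1980) for the mode of a density and by Müller (1989) for the peak of a regression function.

The proof in MP computes the mean and covariance of the two-parameter process and bounds cumulants by counting frequencies inside the smoothing window. It then estimates fourth moments of increments in each coordinate and applies the multiparameter tightness criterion of Bickel and Wichura (1971). We are not aware of another proof. Anevski and Soulier (2011) obtained a Brownian limit for the locally rescaled integrated periodogram, again with fourth moments of increments, and Giraitis and Koul (2013) proved central limit theorems for weighted sums of periodogram ordinates. Both of these results concern linear processes, whereas MP impose conditions on cumulants only.

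Our proof rests on two observations. First, the derivative of the process in the deviation variable is, apart from its mean, a single random linear functional evaluated at shifted and dilated copies of the kernel derivative. A variance bound shows that the norm of this functional is bounded in probability. This gives a modulus of continuity for each sample path, in both parameters at once, so that no moments of increments and no multiparameter criterion are needed. Second, the cumulants need not be localized. The absolute joint cumulants of periodogram ordinates, summed over *all* Fourier frequencies, are $O(n)$. This crude bound suffices because the window contains far more than $n^{2/3}$ frequencies.

Both observations have antecedents. Passing from a kernel estimator to an integrated process by partial integration goes back to Nadaraya (1965) and Schuster (1969). Closest to our tightness argument is Bardet, Doukhan and León (2008), who control the integrated periodogram in a dual Sobolev norm by second moments, without localization. The cumulant method is that of Leonov and Shiryaev (1959) and Brillinger (1981). In particular, it is classical that an indecomposable partition with $p$ blocks imposes $p-1$ independent constraints; see Avram, Leonenko and Sakhno (2010) for the formulation in terms of graphs. Our contribution is to combine these devices so that most of the original proof becomes unnecessary.

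The assumptions and the theorem are stated in Section 2. Section 3 shows that the covariance given in MP has to be corrected for a peak at $\pi$. The proof, which uses none of the lemmas of MP, is in Section 4.

## 2. Main result.

Let $X(l)$, $l\in\mathbb Z$, be real and strictly stationary, with mean zero and finite moments of all orders. For $m\in\mathbb Z^{p-1}$ write $c_p(m)=\operatorname{cum}(X(m_1),\dots,X(m_{p-1}),X(0))$. We assume

$$\sum_{m\in\mathbb Z^{p-1}}(1+|m_q|)\,|c_p(m)|<\infty,\qquad p\ge2,\quad 1\le q<p. \tag{C}$$

Fix an integer $k\ge2$. The spectral density $f(\lambda)=(2\pi)^{-1}\sum_m c_2(m)e^{-i\lambda m}$, the frequency $\theta$ and the kernel $K$ are to satisfy

$$f\in\mathscr C^{k+1}([0,2\pi]), \tag{F1}$$

$$\theta\in(0,\pi],\qquad f'(\theta)=0, \tag{F2}$$

$$K\in\mathscr C^1(\mathbb R),\qquad K'\text{ is Lipschitz},\qquad K=0\text{ outside }[-1,1], \tag{K1}$$

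$$\int K(v)\,dv=1,\qquad \int K(v)v^q\,dv=0,\quad 1\le q<k. \tag{K2}$$

Put $B_k=[(-1)^k/k!]\int K(v)v^k\,dv$. These conditions are implied by those of MP, who also require that $\theta$ be the unique maximizer of $f$, that $f''(\theta)<0$ and that $f^{(k+1)}(\theta)B_k\ne0$. We do not use these further requirements.

With $\lambda_j=2\pi j/n$, the finite Fourier transform and the periodogram are

$$D_j=\sum_{l=0}^{n-1}X(l)e^{-i\lambda_jl},\qquad I_j=\frac{D_jD_{-j}}{2\pi n},\qquad j\in\mathbb Z_n=\mathbb Z/n\mathbb Z .$$

Let $d_0=0$, $d_{n-1}=2\pi$ and $d_j=(\lambda_j+\lambda_{j+1})/2$ for $1\le j\le n-2$. Define the step function $\tilde I(u)=I_j$ for $d_{j-1}\le u<d_j$, and set

$$h=n^{-1/(2k+3)},\qquad \gamma_n=h^{-k}=n^{k/(2k+3)} .$$

The estimator of MP, with bandwidth $sh$, is

$$\hat f(\lambda,s)=\frac1{sh}\int_0^{2\pi}K\Big(\frac{\lambda-u}{sh}\Big)\tilde I(u)\,du. \tag{2.1}$$

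Given $0<\sigma_1<\sigma_2<\infty$ and $\tau>0$, the process of interest is

$$\zeta_n(s,t)=\gamma_n^2\big[\hat f(\theta+t\gamma_n^{-1},s)-\hat f(\theta,s)\big],\qquad (s,t)\in T=[\sigma_1,\sigma_2]\times[-\tau,\tau]. \tag{2.2}$$

We write $\Rightarrow$ for weak convergence under the supremum norm, and put $\chi=1$ if $\theta=\pi$ and $\chi=0$ otherwise.

**THEOREM 2.1.** *Assume* (C), (F1), (F2), (K1) *and* (K2). *Then $\zeta_n\Rightarrow\zeta$ in $\mathscr C(T)$, where $\zeta$ is a continuous Gaussian process with*

$$E\zeta(s,t)=\frac{t^2}2f''(\theta)+ts^kB_kf^{(k+1)}(\theta), \tag{2.3}$$

$$\operatorname{cov}\big(\zeta(s_1,t_1),\zeta(s_2,t_2)\big)=\frac{2\pi f(\theta)^2\,t_1t_2}{(s_1s_2)^2}\int K'\Big(\frac v{s_1}\Big)\Big[K'\Big(\frac v{s_2}\Big)+\chi K'\Big(-\frac v{s_2}\Big)\Big]dv. \tag{2.4}$$

*Moreover, $\partial_t\zeta_n\Rightarrow\partial_t\zeta$ in $\mathscr C(T)$.*

For $\theta<\pi$, formulas (2.3) and (2.4) are (2.8) and (2.9) of MP. In that case $\zeta(s,t)$ can be represented as $E\zeta(s,t)+tU(s)$, where

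$$U(s)=(2\pi)^{1/2}f(\theta)s^{-2}\int K'(v/s)\,dW(v)$$

and $W$ is a two-sided Wiener process.

## 3. Peaks at the frequency $\pi$.

MP allow $\theta=\pi$ but state the covariance without the term containing $\chi$. This term comes from the identity $I_j=I_{n-j}$. A window around $\pi$ contains both ordinates, and their covariance is omitted in (6.6) of MP.

Since $f$ is symmetric about $\pi$, uniqueness of the maximizer in MP has to be read on $[0,\pi]$ if other peaks are to be admitted. For even $k$, the same symmetry gives $f^{(k+1)}(\pi)=0$, so their assumptions exclude $\theta=\pi$. For odd $k$ the case does occur, and the additional term cannot be dropped.

**EXAMPLE 3.1.** Take $k=3$ and $X(l)=e(l)-e(l-1)$, with $e(l)$ independent standard normal. Then $f(\lambda)=(1-\cos\lambda)/\pi$ has its only maximum on $[0,2\pi]$ at $\theta=\pi$, with $f''(\pi)<0$ and $f^{(4)}(\pi)\ne0$. On $[-1,1]$ let

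$$K_0(v)=\tfrac{105}{64}(1-3v^2)(1-v^2)^2,\qquad K(v)=(1+\eta v)K_0(v),\qquad\eta\neq0 .$$

The moments of $K$ of orders $0,1,2,3$ are $1,0,0,-\eta/33$, and all assumptions of MP hold. As $K_0'$ is odd and $(vK_0)'$ is even,

$$\int K'(v)K'(-v)\,dv=\eta^2\int\big[(vK_0)'\big]^2dv-\int (K_0')^2\,dv,$$

which is negative for small $\eta$. By Theorem 2.1, the variance of $\zeta(s,t)$ for $t\ne0$ is then strictly smaller than the value stated in MP.

## 4. Auxiliary results and proofs.

The assumptions of Theorem 2.1 are in force throughout. Besides the method of moments and the elementary theory of weak convergence, we use the product formula for cumulants [Leonov and Shiryaev (1959); Brillinger (1981), Theorem 2.3.2]. For complex random variables $A_\nu^\pm$ with finite moments of all orders, it states that

$$\operatorname{cum}(A_1^+A_1^-,\dots,A_r^+A_r^-)=\sum_\rho\prod_{P\in\rho}\operatorname{cum}\big(A_\nu^\pm:(\nu,\pm)\in P\big). \tag{4.1}$$

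The sum is over the indecomposable partitions $\rho$ of the $2r$ symbols $(\nu,\pm)$. Indecomposable means that the following graph is connected: its vertices are the blocks of $\rho$, and its $\nu$th edge joins the block of $(\nu,+)$ to the block of $(\nu,-)$.

The first lemma concerns the periodogram alone. Formulas (4.2) and (4.3) are standard [Brillinger (1981), Section 5.2], and their short proof is included.

**LEMMA 4.1.** *Uniformly in $j,l\in\mathbb Z_n$,*

$$EI_j=f(\lambda_j)+O(n^{-1}), \tag{4.2}$$

$$\operatorname{cov}(I_j,I_l)=f(\lambda_j)^2\big(1_{\{j=l\}}+1_{\{j=-l\}}\big)+O(n^{-1}). \tag{4.3}$$

*For each fixed $r\geq 2$,*

$$\sum_{j\in\mathbb Z_n^r}\big|\operatorname{cum}(I_{j_1},\dots,I_{j_r})\big|=O(n). \tag{4.4}$$

PROOF. We have $ED_j=0$. For $p\ge2$, stationarity gives

$$\operatorname{cum}(D_{j_1},\dots,D_{j_p})=\sum_m c_p(m)\,e^{-i\sum_{q<p}\lambda_{j_q}m_q}\sum_l e^{-il(\lambda_{j_1}+\dots+\lambda_{j_p})},$$

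where $l$ and all the $l+m_q$ are confined to $\{0,\dots,n-1\}$. Extending the inner sum to all $0\le l<n$ adds at most $\sum_q|m_q|$ terms. Hence, by (C), uniformly in the indices,

$$\operatorname{cum}(D_{j_1},\dots,D_{j_p})=n1_{\{j_1+\dots+j_p=0\}}\sum_m c_p(m)\,e^{-i\sum_{q<p}\lambda_{j_q}m_q}+O(1). \tag{4.5}$$

The sum over $m$ is bounded, and for $p=2$ it equals $2\pi f(\lambda_{j_1})$. This gives (4.2). It also gives (4.3), because by (4.1)

$$(2\pi n)^2\operatorname{cov}(I_j,I_l)=|\operatorname{cum}(D_j,D_{-l})|^2+|\operatorname{cum}(D_j,D_l)|^2+\operatorname{cum}(D_j,D_{-j},D_l,D_{-l}).$$

For (4.4), apply (4.1) with $A_\nu^\pm=D_{\pm j_\nu}$. Fix an indecomposable partition with blocks $P_1,\dots,P_p$, and let $S_q(j)=\sum_{(\nu,\pm)\in P_q}\pm j_\nu\in\mathbb Z_n$. By (4.5), its contribution to (4.4) is at most a constant times

$$n^{-r}\sum_{j\in\mathbb Z_n^r}\prod_{q=1}^p\big(1+n1_{\{S_q(j)=0\}}\big)=E\prod_{q=1}^p\big(1+n1_{\{S_q(J)=0\}}\big), \tag{4.6}$$

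where $J$ is uniformly distributed on $\mathbb Z_n^r$.

The homomorphism $(S_1,\dots,S_{p-1}):\mathbb Z_n^r\to\mathbb Z_n^{p-1}$ is onto. Indeed, for $q<p$ choose a simple path from $P_q$ to $P_p$. Put $j_\nu=\pm1$ on its edges, according to the direction in which they are traversed, and $j_\nu=0$ elsewhere. Then $S_q=1$, $S_p=-1$ and all other block sums vanish, so every unit vector is attained.

Consequently $S_1(J),\dots,S_{p-1}(J)$ are independent and uniform on $\mathbb Z_n$. The first $p-1$ factors on the right of (4.6) are thus independent with mean $2$, and the last is at most $n+1$. So (4.6) is at most $2^{p-1}(n+1)$. The number of partitions depends only on $r$, and (4.4) follows. □

We now rescale around $\theta$. Note that

$$(nh)^{1/2}=h^{-k-1}=\gamma_n/h,\qquad nh\ge n^{6/7}. \tag{4.7}$$

Let $M=\sigma_2+1$. From now on, $n$ is so large that $[\theta-Mh,\theta+Mh]\subset(d_1,d_{n-2})$ and $\tau h^{k-1}\le1$. For bounded measurable $g:\mathbb R\to\mathbb R$ vanishing outside $[-M,M]$, define the linear functional

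$$Z_n(g)=(nh)^{1/2}\int g(x)\big[\tilde I(\theta-hx)-E\tilde I(\theta-hx)\big]dx$$

and the symmetric bilinear form

$$\Gamma(g_1,g_2)=2\pi f(\theta)^2\int g_1(x)\big[g_2(x)+\chi g_2(-x)\big]dx .$$

**LEMMA 4.2.** *There is a constant $C$, independent of $n$ and $g$, such that $EZ_n(g)^2\le C\|g\|_\infty^2$. If $g$ is continuous on $\mathbb R$, then $Z_n(g)\to_{\mathscr D}\mathscr N(0,\Gamma(g,g))$.*

PROOF. Put $x_j=(\theta-\lambda_j)/h$ and $\delta=2\pi/(nh)$. Then

$$Z_n(g)=\sum_{j=1}^{n-1}w_j(I_j-EI_j),\qquad w_j=(nh)^{1/2}\int_{x_j-\delta/2}^{x_j+\delta/2}g(x)\,dx .$$

Here $|w_j|\le2\pi(nh)^{-1/2}\|g\|_\infty$, and $w_j=0$ except for the $O(nh)$ indices with $|x_j|\le M+\delta/2$. Thus (4.3) yields

$$EZ_n(g)^2=\sum_j f(\lambda_j)^2\,w_j(w_j+w_{n-j})+O(h)\|g\|_\infty^2, \tag{4.8}$$

and the first assertion follows.

Let $g$ be continuous. Uniformly over those $O(nh)$ indices, $f(\lambda_j)\to f(\theta)$ and $w_j=2\pi(nh)^{-1/2}(g(x_j)+o(1))$. If $\theta<\pi$, all products $w_jw_{n-j}$ vanish for large $n$. If $\theta=\pi$, then $x_{n-j}=-x_j$. In either case (4.8) becomes a Riemann sum:

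$$EZ_n(g)^2=2\pi f(\theta)^2\,\delta\sum_j g(x_j)\big[g(x_j)+\chi g(-x_j)\big]+o(1)\to\Gamma(g,g).$$

For $r\ge3$, by (4.4) and (4.7), the $r$th cumulant of $Z_n(g)$ is bounded in absolute value by

$$O(n)\max_j|w_j|^r=O\big(n(nh)^{-r/2}\big)=O(n^{1-3r/7})\to0 .$$

Since $EZ_n(g)=0$, all moments converge to those of $\mathscr N(0,\Gamma(g,g))$, and convergence in distribution follows. □

The next lemma provides all the uniformity that is needed.

**LEMMA 4.3.** *There are random variables $R_n\geq 0$ with $ER_n^2=O(1)$ such that, simultaneously for all Lipschitz functions $g$ on $\mathbb R$ vanishing outside $[-M,M]$,*

$$|Z_n(g)|\le R_n\|g'\|_2 .$$

PROOF. Since $g=\int_{-M}^Mg'(y)1_{[y,M]}\,dy$, Fubini's theorem gives

$$Z_n(g)=\int_{-M}^Mg'(y)\,Z_n(1_{[y,M]})\,dy .$$

Apply the Cauchy–Schwarz inequality, with $R_n^2=\int_{-M}^MZ_n(1_{[y,M]})^2\,dy$. By Lemma 4.2, $ER_n^2\le2MC$. □

PROOF OF THEOREM 2.1. Write $K_s(x)=s^{-1}K(x/s)$ and

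$$U_n(s,a)=Z_n\big(K_s'(\cdot+a)\big),\qquad(s,a)\in[\sigma_1,\sigma_2]\times[-1,1].$$

*Decomposition.* Let $a=th^{k-1}$ and $\lambda=\theta+ha=\theta+t\gamma_n^{-1}$. Substituting $u=\theta-hx$ in (2.1) gives $\hat f(\lambda,s)=\int K_s(x+a)\tilde I(\theta-hx)\,dx$. Hence, by (4.7),

$$\partial_t\zeta_n(s,t)=(nh)^{1/2}\int K_s'(x+a)\,\tilde I(\theta-hx)\,dx=U_n(s,a)+E\,\partial_t\zeta_n(s,t).$$

By (4.2) and (F1), $E\tilde I(u)=f(u)+O(n^{-1})$ uniformly in $u$. Replacing $E\tilde I$ by $f$ therefore causes an error $O((h/n)^{1/2})$. Uniformly on $T$, we obtain

$$\begin{aligned}
E\,\partial_t\zeta_n(s,t)&=\gamma_n\int K(v)f'(\lambda-shv)\,dv+o(1)\\
&=\gamma_nf'(\lambda)+s^kB_kf^{(k+1)}(\lambda)+o(1)\\
&=tf''(\theta)+s^kB_kf^{(k+1)}(\theta)+o(1).
\end{aligned}\tag{4.9}$$

The first line is partial integration. The second is a Taylor expansion of $f'$ about $\lambda$ to order $k$, using (K2), $\gamma_nh^k=1$ and the uniform continuity of $f^{(k+1)}$. The third uses $f'(\theta)=0$.

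*Equicontinuity.* By (K1), $K''$ exists almost everywhere and lies in $L^2(\mathbb R)$. Translation and dilation act continuously on $L^2(\mathbb R)$, so the map $(s,a)\mapsto K_s''(\cdot+a)\in L^2(\mathbb R)$ is uniformly continuous on $[\sigma_1,\sigma_2]\times[-1,1]$. Let $\omega$ be its modulus of continuity, so that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Lemma 4.3 gives, for all $s,s',a,a'$,

$$|U_n(s,a)-U_n(s',a')|\le R_n\,\omega\big(|s-s'|+|a-a'|\big),\qquad R_n=O_p(1). \tag{4.10}$$

Since $k\geq2$, it follows that $\sup_T|U_n(s,th^{k-1})-U_n(s,0)|\le R_n\,\omega(\tau h^{k-1})\to_p0$. With (4.9), this shows that uniformly on $T$

$$\partial_t\zeta_n(s,t)=tf''(\theta)+s^kB_kf^{(k+1)}(\theta)+U_n(s,0)+o_p(1). \tag{4.11}$$

*Passage to the limit.* A linear combination $\sum_q\alpha_qU_n(s_q,0)$ equals $Z_n(\sum_q\alpha_qK_{s_q}')$. By Lemma 4.2 and the Cramér–Wold device, the finite-dimensional distributions of $U_n(\cdot,0)$ converge to centered normal laws with covariance $\Gamma(K_{s_1}',K_{s_2}')$. By (4.10), $U_n(\cdot,0)$ is asymptotically equicontinuous in probability. These two properties imply weak convergence in $\mathscr C([\sigma_1,\sigma_2])$ [Billingsley (1968), Theorems 8.1 and 8.2]. Thus $U_n(\cdot,0)\Rightarrow U$, a continuous centered Gaussian process with that covariance, and by (4.11)

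$$\partial_t\zeta_n(s,t)\Rightarrow tf''(\theta)+s^kB_kf^{(k+1)}(\theta)+U(s)\quad\text{in }\mathscr C(T).$$

Finally, $\zeta_n(s,0)=0$, and integration from $0$ to $t$ is a continuous map of $\mathscr C(T)$ into itself. Therefore

$$\zeta_n(s,t)\Rightarrow\zeta(s,t)=\frac{t^2}2f''(\theta)+ts^kB_kf^{(k+1)}(\theta)+tU(s).$$

As $K_s'(x)=s^{-2}K'(x/s)$, this process has mean (2.3) and covariance (2.4). □

## REFERENCES

ANEVSKI, D. and SOULIER, P. (2011). Monotone spectral density estimation. *Ann. Statist.* **39** 418–438.

AVRAM, F., LEONENKO, N. and SAKHNO, L. (2010). On a Szegö type limit theorem, the Hölder–Young–Brascamp–Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields. *ESAIM Probab. Stat.* **14** 210–255.

BARDET, J.-M., DOUKHAN, P. and LEÓN, J. R. (2008). Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. *J. Time Ser. Anal.* **29** 906–945.

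BICKEL, P. J. and WICHURA, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* **42** 1656–1670.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

BRILLINGER, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day, San Francisco.

EDDY, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

GIRAITIS, L. and KOUL, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* **19** 2389–2413.

LEONOV, V. P. and SHIRYAEV, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4** 319–329.

MÜLLER, H.-G. (1989). Adaptive nonparametric peak estimation. *Ann. Statist.* **17** 1053–1069.

MÜLLER, H.-G. and PREWITT, K. (1992). Weak convergence and adaptive peak estimation for spectral densities. *Ann. Statist.* **20** 1329–1349.

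NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

SCHUSTER, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40** 1187–1195.
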